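\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}

\title{Complete Sets of Independence Assumptions\\ in Hidden Variable DAG Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\citet{rr2014,rr2024} showed that four quite different sets of independence assumptions give the same sharp bounds in the Instrumental Variable (IV) model. This note extends that equivalence to directed acyclic graphs (DAGs) with hidden variables, and determines exactly where it fails. Observed variables take finitely many values, and the DAG is in the usual reduced form.

We study a family of assumptions that contains all four IV assumptions. Its members differ in which hidden variables they mention, which independences they assert across worlds, and which parentless variables they allow us to intervene on. We give a necessary and sufficient graphical condition for a member to allow the same collections of observed and interventional distributions as the full structural equation model. It follows that each graph has a unique smallest set of hidden variables that its single-world independences must mention in order to lose nothing.

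\section{Hidden Variable Models}

Let $\cal G$ be a DAG with hidden variables $\cal U$. We take $\cal G$ to be \emph{reduced}: each hidden variable $\gamma$ has no parents and at least two children, and its set of children $\ch(\gamma)$ is not contained in that of another hidden variable. Any hidden variable DAG can be brought to this form by substitution and merging \citep{evans2016}. Hidden variables take values in arbitrary standard Borel spaces.

Let $E$ be a possibly empty set of observed variables that have no parents, observed or hidden. We posit no counterfactuals for interventions on $E$. Let $V$ be the remaining observed variables. We call the members of ${\cal U}\cup E$ \emph{sources}, and write $U_\gamma$ for the value of the source $\gamma$. For $v\in V$, let $s(v)$ be its parents among the sources and $\pa(v)$ its parents in $V$. Both notations extend to sets by taking unions.

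A \emph{world} $x$ is an assignment of values to $V$. The potential outcome $X_v(x)$ is the value of $v$ when its parents in $V$ are set according to $x$. Every model below assumes that $X_v(x)$ depends on $x$ only through $x_{\pa(v)}$, and that these potential outcomes and $U_E$ have a joint distribution. The observed variables, and the potential outcomes $X_v(x_B)$ for $B\subseteq V$, are obtained by recursive substitution. For $A,K\subseteq V$ we write
\[
X_A[x_K]\equiv\bigl(X_v(x'):\ v\in A,\ x'_K=x_K\bigr)
\]
for the potential outcomes of $A$ in all worlds that agree with $x_K$.

Our benchmark $M^*$ is the non-parametric structural equation model
\begin{equation}\label{eq:sem}
X_v(x)=f_v\bigl(x_{\pa(v)},U_{s(v)},\varepsilon_v\bigr),
\end{equation}
in which all sources and errors are mutually independent.

Now choose $H\subseteq{\cal U}$ and $W\subseteq V$. The sources in $N\equiv E\cup H$ are \emph{named}. Two distinct variables in $V$ are \emph{linked} if they have a common parent in ${\cal U}\setminus H$. The model $M=M(E,H,W)$ assumes that there exist variables $U_H$ such that, for every $x_W$:
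\begin{itemize}\itemsep2pt
\item[(I1)] the named sources are mutually independent;
\item[(I2)] $X_A[x_W]\ind U_N\mid U_{N\cap s(A)}$ for all $A\subseteq V$;
\item[(I3)] $X_A[x_W]\ind X_{A'}[x_W]\mid U_N$ for all disjoint $A,A'\subseteq V$ with no link between them.
\end{itemize}

When $W=V$, each statement concerns one world. These are then the independences of the Single-World Intervention Graph (SWIG) of \citet{rr2013}, with the unnamed hidden variables projected out.\footnote{SWIGs for interventions on only part of $V$ add nothing. By (I2), (I3) and (\ref{eq:swig}) below, the law given $U_N$ of any ancestral set in such a SWIG factorizes over its linked components. This gives the ordered local Markov property of \citet{richardson2003}.} Removing a variable from $W$ extends the independences across worlds that differ in that variable. When $H=\emptyset$, no hidden variable is assumed to exist.

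Table \ref{tab:iv} shows the models obtained from the IV graph. Its first four rows are assumptions (i)--(iv) of \citet{rr2024}. The last row underlies the generally wider bounds of \citet{robins1989} and \citet{manski1990}.

\begin{table}[h]
\begin{center}
\begin{tabular}{c|ccc|l}
 & $E$ & $H$ & $W$ & Assumption\\ \hline
(i) & $\emptyset$ & $\emptyset$ & $\emptyset$ & $Z\ind X(\cdot),Y(\cdot)$\\
(ii) & $\{Z\}$ & $\emptyset$ & $\emptyset$ & $Z\ind Y(\cdot)$\\
(iii) & $\emptyset$ & $\emptyset$ & $V$ & $Z\ind X(z),Y(x)$ for all $z,x$\\
(iv) & $\{Z\}$ & $\{U\}$ & $V$ & $U\ind Z$, and $Y(x)\ind X,Z\mid U$ for all $x$\\
 & $\{Z\}$ & $\emptyset$ & $V$ & $Z\ind Y(x)$ for all $x$
\end{tabular}
\end{center}
\caption{Models $M(E,H,W)$ for the graph $Z\to X\to Y$, $X\leftarrow U\to Y$.\label{tab:iv}}
\end{table}

\citet{song2024} extend the equivalence of (i)--(iv) to categorical treatments and responses. For general graphs, \citet{srr2022} show that the usual theory of point identification needs only single-world assumptions. \citet{zhao2025} studies the single-world and cross-world models with $E=H=\emptyset$, and notes that even the latter can allow more observed distributions than a hidden variable DAG. Work on computing bounds and constraints, such as \citet{duarte2024}, \citet{sachs2026} and \citet{bellot2026}, starts from $M^*$. Our question is which weaker assumptions lead to the same answers.

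\section{Characterization of the Complete Models}

Let $p_x$ be the law of $(U_E,X_V(x))$, and let $\phi$ map a distribution in a model to the family $p=(p_x)$, indexed by all worlds. This family determines the law of every SWIG, since
\begin{equation}\label{eq:swig}
P\bigl(U_E=e,\ X_V(x_B)=y\bigr)=p_{(x_B,\,y_{V\setminus B})}(e,y).
\end{equation}
In particular it determines the \emph{interventional distributions}, meaning the laws of $(U_E,X_{V\setminus B}(x_B))$. The case $B=\emptyset$ is the observed distribution.

We call $M$ \emph{complete} if $\phi(M)=\phi(M^*)$ for all finite state spaces of the observed variables. A complete model has the same testable implications as $M^*$. It also gives the same sharp bounds on every function of $p$, from any combination of observational and experimental distributions.

\begin{theorem}\label{thm:one}
For any reduced DAG and any $E,H,W$ as above, the following are equivalent:
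\begin{itemize}\itemsep2pt
\item[{\rm (a)}] $M(E,H,W)$ is complete;
\item[{\rm (b)}] when all observed variables are binary, $M(E,H,W)$ and $M^*$ allow the same collections of interventional distributions;
\item[{\rm (c)}] every ordered pair $a,b$ of linked variables satisfies
\begin{align}
&s(a)\subseteq s(b)\ \hbox{ or }\ s(b)\subseteq s(a),\tag{C1}\\
&s(a)\subsetneq s(b)\ \Longrightarrow\ \pa(a)\cap W\subseteq\pa(b).\tag{C2}
\end{align}
\end{itemize}
\end{theorem}

The set $H$ enters (c) only by determining which pairs are linked. The condition can therefore be checked for one hidden variable at a time.

\begin{corollary}\label{cor:min}
Fix $E$ and $W$, and let $H^*$ be the set of hidden variables having two children that violate {\rm (C1)} or {\rm (C2)}. Then $M(E,H,W)$ is complete if and only if $H\supseteq H^*$.

In particular, let $E=\emptyset$ and $W=V$. A hidden variable may be omitted from the SWIG without loss of completeness if and only if any two of its children either have the same hidden parents or have nested parent sets in $\cal G$.
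\end{corollary}

The proof of the theorem uses four lemmas.

\begin{lemma}\label{lem:basic}
$M^*\subseteq M$. If the variables in $V$ are binary, then the interventional distributions determine $p$.
\end{lemma}

\noindent{\it Proof:} Under (\ref{eq:sem}), the potential outcomes of $A$ are functions of $U_{s(A)}$ and $\varepsilon_A$. This gives (I2). Disjoint sets with no link between them share no unnamed source or error, which gives (I3).

For the second claim, acyclicity implies that
\[
\{X_v(x)=x_v\hbox{ for all }v\in A\}=\{X_A(x_{V\setminus A})=x_A\}.
\]
By inclusion--exclusion, the interventional distributions determine the joint law of $U_E$ and the indicators of the events $\{X_v(x)=x_v\}$. For binary variables these indicators determine $X_V(x)$.\hfill$\Box$

\begin{lemma}\label{lem:top}
Suppose that {\rm (C1)} holds for all linked pairs, and that $A\neq\emptyset$ is connected by links. Then $T\equiv\{v\in A:s(v)=s(A)\}$ is non-empty, and each member of $T$ is linked to every other member of $A$.
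\end{lemma}

\noindent{\it Proof:} Choose $v\in A$ with $s(v)$ maximal. Suppose $u,u'\in A$ are linked and $s(u)\subseteq s(v)$. Their common unnamed parent is also a parent of $v$, so $u'$ is equal or linked to $v$. By (C1) and maximality, $s(u')\subseteq s(v)$. Since $A$ is connected, $s(v)=s(A)$. If $|A|\geq2$, every member of $A$ has an unnamed parent, and this parent is shared by all of $T$.\hfill$\Box$

\bigskip

Say that a function of finitely many independent inputs \emph{ignores} an input if it is almost surely equal to a function of the other inputs.

\begin{lemma}\label{lem:ignore}
If a bounded function ignores each input in a set $I$, then it is almost surely a function of the inputs outside $I$.
\end{lemma}

\noindent{\it Proof:} Integrating out an ignored input leaves the function unchanged almost surely. Integrate out the members of $I$ in turn.\hfill$\Box$

\begin{lemma}\label{lem:bits}
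Let $Y_1=f(\xi,\Gamma)$, $Y_2=g(\eta,\Gamma)$ and $C$ be binary, with $\xi\ind\eta$ and $\Gamma\ind(\xi,\eta,C)$. Suppose that, almost surely,
\begin{equation}\label{eq:support}
C=1\ \Longrightarrow\ Y_1=Y_2,\qquad\qquad Y_1=Y_2=1\ \Longrightarrow\ C=1.
\end{equation}
Then the following cannot all hold:
\begin{equation}\label{eq:numbers}
P(C\!=\!1)=\tfrac19,\qquad P(Y_1\!=\!1\mid C\!=\!1)=\tfrac23,\qquad P(Y_1\!=\!1)=P(Y_2\!=\!1)=\tfrac49.
\end{equation}
\end{lemma}

\noindent The proof of Lemma \ref{lem:bits} is in Appendix \ref{app:bits}.

\bigskip

\noindent{\it Proof:} (Theorem \ref{thm:one})\par
\noindent By (\ref{eq:swig}), (a) implies (b). Step (1) shows that (c) implies (a). Steps (2) and (3) treat the two ways in which (c) can fail. Each constructs a binary family in $\phi(M)\setminus\phi(M^*)$, so that (b) fails by Lemma \ref{lem:basic}.

\subsection*{(1) Proof that (c) implies (a)}

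Fix a distribution in $M$. We keep its named sources $U_N$ and introduce new unnamed sources and errors, independent of each other and of $U_N$. We claim that for every $A\subseteq V$ there are potential outcomes $X'_v(x)$, $v\in A$, of the form (\ref{eq:sem}), such that
\begin{equation}\label{eq:claim}
(U_N,X'_A[x_W])\ \stackrel{d}{=}\ (U_N,X_A[x_W])\qquad\hbox{for every }x_W.
\end{equation}
For $A=V$, (I1) shows that the new distribution lies in $M^*$, and (\ref{eq:claim}) shows that it has the same family $p$. So the claim implies (a). We prove it by induction on $|A|$, the empty case being trivial.

Suppose first that $A$ splits into non-empty sets $A_1$ and $A_2$ with no link between them. The constructions for $A_1$ and $A_2$ use disjoint unnamed sources and errors, so they are independent given $U_N$. By (I3) the same is true of $X_{A_1}[x_W]$ and $X_{A_2}[x_W]$. Hence (\ref{eq:claim}) holds for $A$.

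Now suppose that $A$ is connected. Let $T$ be as in Lemma \ref{lem:top}, and apply the induction hypothesis to $L\equiv A\setminus T$. Each $u\in L$ has an unnamed parent, and we move the error of $u$ into that parent as an additional coordinate. All potential outcomes of $L$ are then functions of the sources in $s(A)$, so every member of $T$ can compute them. We also give $T$ a common new uniform variable $\zeta$. If $|A|\geq 2$, it is appended to an unnamed source in $s(A)$. If $|A|=1$, it is the error of the single variable.

Put $K\equiv W\cap\pa(L)$. The collections $X_L[x_W]$ and $X_L[x_K]$ consist of the same potential outcomes. By Lemma \ref{lem:top} and (C2),
\begin{equation}\label{eq:K}
K\subseteq\pa(v)\qquad\hbox{for every }v\in T.
\end{equation}
For each $x_K$, use $\zeta$ to draw $X'_T[x_K]$ from the conditional law
\begin{equation}\label{eq:draw}
P\bigl(X_T[x_K]\in\cdot\ \bigm|\ U_{N\cap s(A)},\ X_L[x_K]\bigr),
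\end{equation}
evaluated at $(U_{N\cap s(A)},X'_L[x_K])$. By (\ref{eq:K}), different values of $x_K$ refer to different parent configurations of each $v\in T$. The draws therefore fit together to define $X'_v(x)$ in the form (\ref{eq:sem}).

By construction and the induction hypothesis, $(U_{N\cap s(A)},X'_A[x_K])$ has the same law as $(U_{N\cap s(A)},X_A[x_K])$. Since $K\subseteq W$, the same holds with $x_W$ in place of $x_K$. Finally, both $X'_A[x_W]$ and $X_A[x_W]$ are independent of $U_N$ given $U_{N\cap s(A)}$, the first by construction and the second by (I2). This proves (\ref{eq:claim}).\hfill$\Box$

\subsection*{(2) Proof that (C1) is necessary}

Both constructions use observed variables to report the value of a source. Let $a,b$ be linked and let $\beta\in s(b)\setminus s(a)$. Define the \emph{reporters} of $\beta$ by
\[
S_\beta\equiv
\begin{cases}
\ch(\beta)\setminus\{b\}&\hbox{if $\beta$ is hidden,}\\
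\{\beta\}&\hbox{if $\beta\in E$.}
\end{cases}
\]
In the second case we write $X_\beta(x)\equiv U_\beta$. The set $S_\beta$ is non-empty and contains neither $a$ nor $b$. It has the following property:
\begin{itemize}
\item[(R)] for each hidden $\gamma\in s(a)\cap s(b)$, some member of $S_\beta$ is not a child of $\gamma$.
\end{itemize}
This is immediate if $\beta\in E$. Otherwise it holds because $\ch(\beta)\not\subseteq\ch(\gamma)$ while $b\in\ch(\gamma)$.

Suppose now that (C1) fails, so there is also $\alpha\in s(a)\setminus s(b)$. Define $S_\alpha$ symmetrically. Let $\sigma,\tau$ be independent Bernoulli$(1/3)$ variables. Put $U_\alpha=\sigma$ and $U_\beta=\tau$, and let all other sources be constant. The potential outcomes will not depend on $x$. The members of $S_\alpha\setminus S_\beta$, $S_\beta\setminus S_\alpha$ and $S_\alpha\cap S_\beta$ equal $\sigma$, $\tau$ and $\sigma\tau$ respectively. The pair $(X_a,X_b)$ is drawn according to Table \ref{tab:box}, and all other variables in $V$ are $0$.

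\begin{table}[h]
\begin{center}
\begin{tabular}{c|cccc}
 & \multicolumn{4}{c}{$(X_a,X_b)$}\\
$(\sigma,\tau)$ & $(0,0)$ & $(0,1)$ & $(1,0)$ & $(1,1)$\\ \hline
$(0,0)$ & $1/3$ & $1/3$ & $1/3$ & $0$\\
$(0,1)$ & $0$ & $2/3$ & $1/3$ & $0$\\
$(1,0)$ & $0$ & $1/3$ & $2/3$ & $0$\\
$(1,1)$ & $1/3$ & $0$ & $0$ & $2/3$
\end{tabular}
\end{center}
\caption{The law of $(X_a,X_b)$ given $(\sigma,\tau)$.\label{tab:box}}
\end{table}

We first check that this distribution lies in $M$. Condition (I1) is clear. In Table \ref{tab:box} the margin of $X_a$ depends only on $\sigma$, and that of $X_b$ only on $\tau$. So if either $a$ or $b$ is deleted, the law of the remaining variables arises from $M^*$. It remains to consider instances of (I2) and (I3) that involve both $a$ and $b$. Since they are linked, they lie in the same set, say $A$. Then $\alpha,\beta\in s(A)$, so the named sources outside $s(A)$ are constant, which gives (I2). If $\alpha$ or $\beta$ is a parent of a member of $A'$, it must be named. Hence the variables in $A'$ are functions of $U_N$, which gives (I3).

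Suppose that a distribution in $M^*$ has the same $p_x$ for some world $x$. We work in this world and suppress $x$. The support of $p_x$ allows us to define a binary variable $C$ such that, almost surely,
\begin{align*}
C&=X_v&&\hbox{for all }v\in S_\alpha\cap S_\beta,\\
C&=X_uX_{u'}&&\hbox{for all }u\in S_\alpha\setminus S_\beta,\ u'\in S_\beta\setminus S_\alpha.
\end{align*}
At least one of the two lines is non-vacuous. The triple $(X_a,X_b,C)$ has the law that $(X_a,X_b,\sigma\tau)$ has in our construction, so it satisfies (\ref{eq:support}) and (\ref{eq:numbers}).

Let $\gamma\in s(a)\cap s(b)$. We show that $C$ ignores $U_\gamma$. If $\gamma$ is observed, it is constant. If $\gamma$ is hidden and some member of $S_\alpha\cap S_\beta$ is not its child, the first line applies. Otherwise (R) supplies $u\in S_\alpha\setminus S_\beta$ and $u'\in S_\beta\setminus S_\alpha$ that are not children of $\gamma$, and the second line applies.

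Now put
\[
\Gamma=U_{s(a)\cap s(b)},\qquad \xi=(U_{s(a)\setminus s(b)},\varepsilon_a),\qquad \eta=(U_{s(b)\setminus s(a)},\varepsilon_b).
\]
Then $\xi\ind\eta$, and $\Gamma\ind(\xi,\eta,C)$ by Lemma \ref{lem:ignore}. Since $X_a$ is a function of $(\xi,\Gamma)$ and $X_b$ is a function of $(\eta,\Gamma)$, this contradicts Lemma \ref{lem:bits}.\hfill$\Box$

\subsection*{(3) Proof that (C2) is necessary}

Let $a,b$ have a common unnamed parent $\mu$, with $s(a)\subsetneq s(b)$. Suppose that $w\in\pa(a)\cap W$ is not a parent of $b$. We allow $w=b$. Choose $\beta\in s(b)\setminus s(a)$, and let $\lambda,\tau$ be independent fair bits. Put $U_\beta=\tau$ and
\[
X_v(x)=\tau\ \ (v\in S_\beta),\qquad X_b(x)=\lambda,\qquad X_a(x)=\lambda\oplus x_w\tau,
\]
where $\oplus$ is addition modulo $2$. All other observed variables and named sources are $0$.

For fixed $x_w$, the bit $\lambda\oplus x_w\tau$ is independent of $\tau$. If we take it as $U_\mu$, then $X_a=U_\mu$ and $X_b=U_\mu\oplus x_wU_\beta$. Thus for each $x_W$ the law of $(U_N,X_V[x_W])$ arises from $M^*$, and our distribution lies in $M$.

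Suppose that a distribution in $M^*$ has the same family $p$. Let $x^0,x^1$ be worlds that differ only in that $x^0_w=0$ and $x^1_w=1$. Since $w\notin\pa(b)$, we have $X_b(x^0)=X_b(x^1)$. The supports of $p_{x^0}$ and $p_{x^1}$ then give
\begin{equation}\label{eq:xor}
X_a(x^0)\oplus X_a(x^1)=X_v(x^1)\quad\hbox{almost surely, for all }v\in S_\beta.
\end{equation}
The left side is a function of $U_{s(a)}$ and $\varepsilon_a$. By (\ref{eq:xor}) it ignores $\varepsilon_a$, and by (R) it also ignores each hidden member of $s(a)$. The observed members of $s(a)$ are constant. So the left side is constant by Lemma \ref{lem:ignore}, whereas the right side is a fair bit. This contradiction completes the proof of Theorem \ref{thm:one}.\hfill$\Box$

\bigskip

In the IV graph the only possible linked pair is $X,Y$. There are three ways to satisfy (c). We may name $U$, as in (iv). We may posit the counterfactuals $X(z)$, as in (iii), so that $s(X)=s(Y)$. Or we may remove $X$ from $W$, as in (ii). The last row of Table \ref{tab:iv} does none of these, and is not complete.

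For some further examples, take $E=\emptyset$ and $W=V$.
\begin{itemize}\itemsep2pt
\item Add to the IV graph a confounder $U^*$ of $Z$ and $X$. Then $H^*=\{U\}$. This explains why assumption (iv), which covers this graph, must mention $U$ but need not mention $U^*$.
\item If no variable has two hidden parents, then $H^*=\emptyset$. This includes the front-door graph, and multi-period trials with a single hidden confounder.
\item Consider two treatments with separate instruments and independent confounders: $Z_i\to X_i\to Y$ and $X_i\leftarrow U_i\to Y$ for $i=1,2$. Here $H^*=\{U_1,U_2\}$, so the analogue of (iii) is not complete. It becomes complete if $Z_1$ and $Z_2$ are removed from $W$.
\end{itemize}

Several parts of the proof have antecedents. Step (1) combines a gluing argument like that of \citet{rr2024} with the observation that a variable can compute another whose inputs it shares \citep{hlp2014,evans2016}. For graphs with no directed edges among the observed variables, (C1) is closely related to the criterion of \citet{pw1994}. The use of reporters follows \citet{fritz2012}, and the fact that perfect agreement requires a common source is in \citet{sa2015}. Table \ref{tab:box} is a distribution of the type used in the argument of \citet{hardy1993}. \citet{pozas2023} showed that binary variables suffice to separate classical from no-signalling correlations in the triangle graph, and Lemma \ref{lem:bits} is a result of that kind. The parity relation in Step (3) is that of \citet{pr1994}.

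\section{Bounds on Cross-World and Single-World Quantities}

The IV characterization of \citet{rr2024} concerns the joint distribution of all potential outcomes of the response. This cross-world distribution is not in general a function of $p$, and it requires one more condition. For $y\in V$, let $\phi_y$ map a distribution to the pair consisting of $p$ and the joint law of $X_y(\cdot)\equiv(X_y(x))_x$.

\begin{theorem}\label{thm:two}
In the setting of Theorem \ref{thm:one}, $\phi_y(M)=\phi_y(M^*)$ for all finite state spaces if and only if {\rm (c)} holds and
\begin{equation}
\pa(a)\cap W=\emptyset\quad\hbox{for every $a$ linked to $y$ with }s(a)\subsetneq s(y).\tag{C3}
\end{equation}
\end{theorem}

\noindent{\it Proof:} Suppose that (c) and (C3) hold. Consider the stage of Step (1) at which $y\in T$. By Lemma \ref{lem:top}, every member of $L$ is linked to $y$ and has strictly fewer sources. Hence $K=\emptyset$, and (\ref{eq:draw}) draws all potential outcomes of $T$ together. The conditioning variables have their original law by (\ref{eq:claim}) for $L$, so $X'_y(\cdot)$ has the law of $X_y(\cdot)$. Later stages do not change $X'_y(\cdot)$.

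Conversely, (c) is necessary by Theorem \ref{thm:one}. Suppose that (c) holds, but that $a$ violates (C3) through a parent $w\in W$. Then $w\in\pa(y)$ by (C2). Use the construction of Step (3) with $b=y$, except that now
\[
X_y(x)=(\lambda\oplus x_w\tau,\ \tau).
\]
As before, this distribution lies in $M$. Take a distribution in $M^*$ with the same image under $\phi_y$. In each world, the first coordinate of $X_y$ equals $X_a$ and the second equals every reporter. The law of $X_y(\cdot)$ forces the first coordinates in worlds $x^0$ and $x^1$ to sum, modulo $2$, to the second coordinate in world $x^1$. This gives (\ref{eq:xor}), and the same contradiction follows.\hfill$\Box$

\bigskip

In the IV graph, (C3) is vacuous for $y=Y$. Theorem \ref{thm:two} therefore recovers the equivalence of (i)--(iv) proved by \citet{rr2024} and \citet{song2024}.

An incomplete model may differ from $M^*$ only in its testable implications. This happens, for example, if there are no directed edges among the observed variables. When (C2) fails, however, the numerical bounds can differ substantially even for data compatible with $M^*$.

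\begin{theorem}\label{thm:three}
Suppose that some linked pair violates {\rm (C2)}, and let $\delta>0$. There exist finite state spaces, an observed distribution compatible with $M^*$, worlds $x^0,x^1,x^2$ and events $B_0,B_1,B_2$ for which the sharp upper bound on
\[
p_{x^0}(B_0)+p_{x^1}(B_1)+p_{x^2}(B_2)
\]
is $3$ under $M$ and at most $2+\delta$ under $M^*$. The observed distribution need not be strictly positive.
\end{theorem}

\noindent{\it Proof:} Take $a,b,w,\beta$ as in Step (3). Let $\lambda,\tau$ be independent and uniform on the integers modulo $q$. Let $U_\beta$ and its reporters equal $\tau$, and put $X_b(x)=(\lambda,\tau)$. Add two new levels $*_1,*_2$ to the state space of $w$, which $w$ never takes naturally. Put
\[
X_a(x)=
\begin{cases}
\lambda&\hbox{if }x_w=*_1,\\
\lambda+\tau&\hbox{if }x_w=*_2,\\
0&\hbox{otherwise.}
\end{cases}
\]
All other observed variables and named sources are $0$. This distribution lies in $M$ by the argument of Step (3). In its observed distribution $a$ is constant, so that distribution is compatible with $M^*$.

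Let $x^0$ be a world with positive observed probability. Obtain $x^1$ and $x^2$ by changing $w$ to $*_1$ and $*_2$. Let $B_0$ be the event that all reporters equal the second coordinate of $b$. Let $B_1$ be the event that $a$ equals the first coordinate of $b$, and $B_2$ the event that $a$ equals the sum of the two coordinates. In our construction $p_{x^i}(B_i)=1$ for each $i$.

Now take any distribution in $M^*$ with this observed distribution. The variable $X_b$ is the same in all three worlds. So if all three events occur, the following variables have a common value modulo $q$:
\[
X_a(x^2)-X_a(x^1),\qquad\hbox{the second coordinate of }X_b(x^0),\qquad X_v(x^0)\ \ (v\in S_\beta).
\]
Call them $Y_0,\ldots,Y_r$, in some order, where $r=|S_\beta|+1$. By (R), no error and no non-constant source is an input to all of them.

One of these variables, say $Y_0$, is uniform. This is clear if $\beta\in E$. Otherwise take the first child of $\beta$ in a topological order. Its parents in $V$ are constant in the observed distribution, so its value in world $x^0$ is its observed value.

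The inequality of \citet{finner1992} states that if non-negative functions $g_i$ of independent inputs are such that each input enters at most $r$ of them, then $\mathbb{E}\prod_ig_i\leq\prod_i(\mathbb{E}\,g_i^r)^{1/r}$. Applying it to indicators gives
\[
\sum_{t=0}^{q-1}P(Y_0=\cdots=Y_r=t)\ \leq\ q^{-1/r}\sum_{t=0}^{q-1}\prod_{i=1}^rP(Y_i=t)^{1/r}\ \leq\ q^{-1/r},
\]
where the last step bounds a geometric mean by an arithmetic mean. The three events therefore occur together with probability at most $q^{-1/r}$, and their probabilities sum to at most $2+q^{-1/r}$. It remains to take $q\geq\delta^{-r}$.\hfill$\Box$

\subsection{Constraints on the observed distribution}

A \emph{district} is a maximal subset of $V$ that is connected through common hidden parents, named or not. For one class of graphs, incompleteness can always be seen without experiments.

\begin{corollary}\label{cor:obs}
Suppose that no directed edge joins two variables in the same district. Then $M$ and $M^*$ allow the same observed distributions, for all finite state spaces, if and only if {\rm (c)} holds.
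\end{corollary}

\noindent{\it Proof:} Sufficiency follows from Theorem \ref{thm:one}. For necessity, let $D$ be the district containing $a$ and $b$. The contradictions in Steps (2) and (3) use only the laws of $(U_E,X_D(x))$, in one world and in two worlds respectively.

In Step (2) every variable in $V\setminus D$ is $0$. So in any distribution with this observed margin, the observed value of $D$ is $X_D(x)$ at $x=0$.

In Step (3) we have $w\notin D$. Modify the construction so that the natural value of $w$ is an independent fair bit. It still lies in $M$. Take a distribution in $M^*$ with the same observed margin. The potential outcomes $X_w(\cdot)$ and $X_D(\cdot)$ are independent given $U_E$. Each member of $\pa(w)$ is either constant or a member of $D$ that is not a child of $w$, so its observed value is determined by $X_D(\cdot)$. Hence
\[
P(X_w=1\mid U_E,X_D(\cdot))=P(X_w=1\mid U_E,X_{\pa(w)})=\tfrac12.
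\]
The observed law of $(U_E,X_D)$ given $X_w=i$ is therefore the law of $(U_E,X_D(x^i))$, where $x^i$ sets $w$ to $i$ and all other variables to $0$.\hfill$\Box$

\bigskip

The restriction on directed edges cannot be dropped. In the graph $X\leftarrow U_1\to C\leftarrow U_2\to Y$ with $X\to Y$, the variable $C$ can compute both $X$ and $Y$, so $M^*$ allows every observed distribution. Yet the pair $Y,C$ violates (C2) when $X\in W$ and $U_2$ is unnamed. We have not characterized equality of the observed models for all graphs, nor equality of the bounds on one prescribed effect. For both questions (c) is sufficient.

\appendix

\section{Proof of Lemma \ref{lem:bits}}\label{app:bits}

Suppose that (\ref{eq:support}) and (\ref{eq:numbers}) both hold. These conditions are symmetric in $Y_1$ and $Y_2$, because $Y_1=Y_2$ when $C=1$. Let $\nu$ be the law of $\Gamma$, and put
\[
F_\xi=\{t:f(\xi,t)=1\},\qquad G_\eta=\{t:g(\eta,t)=1\},\qquad \pi(\xi,\eta)=P(C=1\mid\xi,\eta).
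\]
Relations between sets are understood up to $\nu$-null sets, and statements about $\xi$ and $\eta$ hold almost everywhere. Since $\Gamma\ind(\xi,\eta,C)$, condition (\ref{eq:support}) gives
\begin{equation}\label{eq:sets}
\pi(\xi,\eta)>0\ \Longrightarrow\ F_\xi=G_\eta,\qquad\quad \pi(\xi,\eta)<1\ \Longrightarrow\ F_\xi\cap G_\eta=\emptyset.
\end{equation}
The same independence gives
\begin{equation}\label{eq:mean}
\mathbb{E}[\nu(F_\xi)\mid C=1]=\mathbb{E}[\nu(G_\eta)\mid C=1]=\tfrac23.
\end{equation}

Let $I=\{\xi:\nu(F_\xi)>1/2\}$ and $J=\{\eta:\nu(G_\eta)>1/2\}$, with probabilities $i$ and $j$. Both are positive by (\ref{eq:mean}). On $I\times J$ the sets $F_\xi$ and $G_\eta$ must overlap. By (\ref{eq:sets}), $\pi=1$ there and the sets are equal. Hence $ij\leq P(C=1)=1/9$. By Fubini's theorem there is a single set $D$ such that $F_\xi=D$ on $I$ and $G_\eta=D$ on $J$. Put $d=\nu(D)>1/2$.

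If $\xi\in I$ and $\eta\notin J$, the two sets have different measures. Then $\pi=0$, so they are disjoint. Thus $G_\eta\subseteq D^c$ outside $J$. Symmetrically, $F_\xi\subseteq D^c$ outside $I$. By (\ref{eq:mean}) it follows that $d\geq2/3$, with equality only if $P(C=1,\ \xi\notin I)=0$.

By symmetry we may assume that $j\leq1/3$. Then
\[
\tfrac49=P(Y_2=1)\ \leq\ jd+(1-j)(1-d)\ \leq\ \frac{2-d}{3}\ \leq\ \tfrac49.
\]
The first inequality uses $G_\eta\subseteq D^c$ outside $J$, the second uses $j\leq1/3$ and $d>1/2$, and the third uses $d\geq2/3$. All three must be equalities. So $G_\eta=D^c$ outside $J$, $j=1/3$ and $d=2/3$.

Since $d=2/3$, we have $\pi=0$ whenever $\xi\notin I$. By (\ref{eq:sets}), such an $F_\xi$ is disjoint from both $D$ and $D^c$, and so is empty. Also $i\leq1/3$, because $j=1/3$. Therefore $P(Y_1=1)=id\leq2/9$, which contradicts (\ref{eq:numbers}).\hfill$\Box$

\end{document}
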